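# Optimality in parametric convex programming models without stability or Lagrange assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Locally optimal parameters of finite-dimensional convex models with continuous data are characterized relative to arbitrary feasible perturbations. The program at the tested parameter must have an optimal solution, but neither stability nor Lagrange multipliers are required. The characterization uses a sequence of smooth multiplier functions with at most n + d nonzero components, where n is the number of decision variables and d is the dimension of the set of perturbations. This bound is sharp in general. The saddle-point inequality of the classical Lagrangian holds with an error that tends to zero uniformly in the parameter, for bounded decisions. That of the exponential Lagrangian holds exactly at each point from some index on. For faithfully convex models the classical inequality is exact in the same sense, with continuous multiplier functions. An example shows that this last statement fails for general convex models.*

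**Key words:** *unstable convex model, optimal parameter, Lagrange multiplier function, faithfully convex function, covering dimension*

**AMS subject classifications:** 90C25, 90C31, 90C46

## 1. Introduction

A parameter of a convex model is "optimal" if it minimizes the optimal value function. This function can be nonconvex and discontinuous, and the saddle-point descriptions of its local minima come with additional hypotheses. Those of [15, 16] concern stable perturbations. Those of [17] require "cooperation", a property implied by stability. Trujillo-Cortez and Zlobec [13, Theorem 5] removed stability for "Lagrange models", in which every perturbed program has a saddle point. They left open the case of general convex models under general perturbations. That case is treated here.

For a *single* convex program there are several ways to dispense with constraint qualifications. One can restrict the domain of the Lagrangian [1], use limiting or sequential multipliers [6, 8, 12], or admit multipliers from a non-Archimedean field [7]. Applying such a result separately at each parameter gives a test for optimality, and we claim no novelty for that. The multipliers obtained in this way at neighboring parameters are unrelated. Even on regions of stability, the usual multiplier functions can be discontinuous [11].

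Our main result, *Theorem 1*, replaces the multiplier function of [13] by a sequence of *smooth* multiplier functions. It assumes only that the program at the tested parameter has an optimal solution. One and the same sequence has the following properties.

- It satisfies the classical saddle-point inequality up to an error that, for bounded decisions, tends to zero uniformly in the parameter.
- At each point, from some index on, it satisfies the saddle-point inequality of the exponential Lagrangian exactly.
- Each of its terms uses at most $n+d$ constraints at each parameter. Here $n$ is the number of decision variables and $d$ is the dimension of the set of perturbations.
- Wherever a saddle point exists, the sequence is bounded and its cluster points are Lagrange multipliers. Thus [13, Theorem 5] is recovered.

The number $n+d$ is a parametric counterpart of Carathéodory's bound $n$. Simply gluing multipliers with $n$ nonzero components would give $n(d+1)$. A linear model shows that $n+d$ cannot be lowered.

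We then ask whether the *classical* inequality can be made exact, from some index on, with continuous multiplier functions. By *Theorem 2* it can if all the functions are faithfully convex, or if the objective is strictly convex. By *Example 3* it cannot in general.

Several tools are borrowed. Gluing by partitions of unity is the basic device of selection theory [10]; for one-parameter theorems of Carathéodory type obtained by gluing, see [4]. Producing multipliers from quadratic penalties is classical, e.g., [2]. Counting active constraints in general position is familiar from generic parametric optimization [9]. The exponential Lagrangian comes from the exponential method of multipliers, e.g., [14].

## 2. Multiplier functions

We study the convex model

$$\min_{(x)}\ f(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in P=\{1,\dots,q\}. \tag{P,$\theta$}$$

The functions $f^0=f,f^1,\dots,f^q:\mathbb R^{n+p}\to\mathbb R$ are continuous, and they are convex in $x\in\mathbb R^n$ for each $\theta\in\mathbb R^p$. Let $\mathrm F(\theta)$ be the feasible set, and put

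$$\mathsf F=\{\theta:\mathrm F(\theta)\neq\emptyset\},\qquad f^{\rm o}(\theta)=\inf_{x\in \mathrm F(\theta)}f(x,\theta).$$

The infimum may be unattained or equal to $-\infty$. The classical Lagrangian is

$$\mathsf L(x,u;\theta)=f(x,\theta)+\sum_{i\in P}u_if^i(x,\theta).$$

We write $|\cdot|$ for the Euclidean norm, $B_r=\{x\in\mathbb R^n:|x|\le r\}$, $s_+=\max\{s,0\}$ and $\operatorname{supp}u=\{i:u_i\ne0\}$. A function on $T\subset\mathbb R^p$ is *smooth* if it is the restriction of a $C^\infty$ function on an open set containing $T$.

By $\dim T$ we mean the covering dimension. We need two standard facts [3]. First, $T\subset S\subset\mathbb R^p$ implies $\dim T\le\dim S\le p$. Second, if $\dim T\le d$, then every open cover of $T$ has a subordinate countable, locally finite, continuous partition of unity with at most $d+1$ members nonzero at each point.

**Remark 1.** *Consider a property of pairs $(\theta,\rho)$. Suppose that each $a\in T$ has a neighborhood $U_a$ in $T$ and a number $\rho_a>0$ such that the property holds for $\theta\in U_a$ and $\rho\ge\rho_a$. Averaging the $\rho_a$ by a partition of unity gives a continuous positive function $\rho_0$ such that the property holds whenever $\rho\ge\rho_0(\theta)$.*

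The bound $n+d$ comes from the following selection result.

**Lemma 1.** *Let $T\subset\mathbb R^p$ and $\dim T\le d$. Let $g^0,\dots,g^q$ be continuous on $\mathbb R^n\times T$ and convex in $x$. Assume that for every $\theta\in T$ there is a Slater point, i.e., a $z\in\mathbb R^n$ with $g^i(z,\theta)<0$, $i\in P$. Fix $r>0$ and put*

$$m(u,\theta)=\min_{x\in B_r}\Big[g^0(x,\theta)+\sum_{i\in P}u_ig^i(x,\theta)\Big].$$

*Let $\beta:T\to\mathbb R$ be continuous, with $\sup_{u\ge0}m(u,\theta)>\beta(\theta)$ on $T$. Then there is a continuous $w:T\to\mathbb R^q_+$ such that*

$$m(w(\theta),\theta)>\beta(\theta)\quad\text{and}\quad\operatorname{card}\operatorname{supp}w(\theta)\le n+d,\qquad\theta\in T.$$

**Proof.** The function $m$ is continuous, and it is concave in $u$. A vector $u$ with $m(u,\theta)>\beta(\theta)$ at one parameter satisfies this inequality at nearby parameters. Hence a partition of unity gives a continuous $v:T\to\mathbb R^q_+$ with

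$$\eta(\theta):=m(v(\theta),\theta)-\beta(\theta)>0.$$

Put $s(\theta)=\eta(\theta)/(2+6\|v(\theta)\|_1)$.

*Step 1: Interpolating the constraints.* For $a\in T$ let $\sigma_a=s(a)/2$ and let $z_a$ be a Slater point at $a$. Choose $\delta_a>0$ such that, for $\theta\in T$ with $|\theta-a|<2\delta_a$, for $i\in P$ and for $x\in B_r$,

$$\sigma_a<s(\theta),\qquad g^i(z_a,\theta)<0,\qquad |g^i(x,\theta)-g^i(x,a)|\le\sigma_a .$$

Take a countable, locally finite partition of unity $(\lambda_j)$, with at most $d+1$ members nonzero at each point, and points $a_j\in T$ such that $\lambda_j(\theta)>0$ implies $|\theta-a_j|<\delta_{a_j}$. For $c\in(1,2)^q$ define

$$\sigma(\theta)=\sum_j\lambda_j(\theta)\sigma_{a_j},\qquad h^i(x,\theta)=\sum_j\lambda_j(\theta)g^i(x,a_j)-c_i\sigma(\theta),\quad i\in P.$$

The $h^i$ are continuous and convex in $x$. Moreover $0<\sigma<s$, and

$$g^i-3\sigma\le h^i\le g^i\quad\text{on }B_r\times T. \tag{2.1}$$

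The new constraints also have a Slater point at every $\theta$. Indeed, among the $a_j$ with $\lambda_j(\theta)>0$ pick one, say $a$, with the largest $\delta_{a_j}$. All these points satisfy $|a_j-a|<2\delta_a$, so $h^i(z_a,\theta)<0$ for $i\in P$.

*Step 2: General position.* Let $A$ be a nonempty set of at most $d+1$ indices $j$, let $\Sigma_A$ be the unit simplex in $\mathbb R^A$, and let $J\subset P$ have $n+d+1$ elements. The map

$$\mathbb R^n\times\Sigma_A\to\mathbb R^J,\qquad (x,\lambda)\mapsto\left(\frac{\sum_{j\in A}\lambda_jg^i(x,a_j)}{\sum_{j\in A}\lambda_j\sigma_{a_j}}\right)_{i\in J}$$

is locally Lipschitz, and its domain is a convex set of dimension at most $n+d$. So its image has Lebesgue measure zero. There are countably many pairs $(A,J)$. We may therefore fix $c$ so that, for every pair, $(c_i)_{i\in J}$ lies outside the image. Then

$$\operatorname{card}\{i\in P:h^i(x,\theta)=0\}\le n+d\quad\text{for all }(x,\theta)\in\mathbb R^n\times T. \tag{2.2}$$

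*Step 3: Modifying the objective.* Put $G=g^0+\sum_{i\in P}v_ih^i$, and let

$$\mu(\theta)=\min_{x\in B_r}G(x,\theta),\qquad C(\theta)=\frac{G(0,\theta)-\mu(\theta)}{r}\ge0.$$

Convexity along rays from the origin gives $G(x,\theta)\ge\mu(\theta)-C(\theta)(|x|-r)_+$ for all $x$. Hence the function

$$h^0(x,\theta)=g^0(x,\theta)+C(\theta)(|x|-r)_++\sigma(\theta)|x|^2/r^2$$

satisfies

$$h^0+\sum_{i\in P}v_ih^i\ge\mu\ \text{ on }\mathbb R^n\times T,\qquad h^0\le g^0+\sigma\ \text{ on }B_r\times T. \tag{2.3}$$

It is strictly convex in $x$. It is also coercive in $x$, locally uniformly in $\theta$, because convexity and continuity give $g^0(x,\theta)\ge-\mathrm{const}\,(1+|x|)$ locally uniformly in $\theta$.

*Step 4: Penalization.* For $\rho>0$ the function $h^0+\frac\rho2\sum_{i\in P}(h^i_+)^2$ thus has a unique minimizer $\xi(\theta,\rho)\in\mathbb R^n$, which is continuous in $(\theta,\rho)$. Put

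$$w_i(\theta,\rho)=\rho\,h^i(\xi(\theta,\rho),\theta)_+,\qquad i\in P.$$

By the sum and chain rules for subdifferentials, $\xi$ also minimizes $h^0+\sum_iw_ih^i$ over $\mathbb R^n$.

We claim that, for each $a\in T$, the vector $w(\theta,\rho)$ has at most $n+d$ nonzero components when $\theta$ is near $a$ and $\rho$ is large. Otherwise there are $\theta_l\to a$, $\rho_l\to\infty$ and a fixed set $J$ of $n+d+1$ indices such that $h^i(\xi_l,\theta_l)>0$ for $i\in J$, where $\xi_l=\xi(\theta_l,\rho_l)$. Comparison with a Slater point of the $h^i$ at $a$ shows that the penalized minima are bounded above. By coercivity $(\xi_l)$ is bounded, and $h^i(\xi_l,\theta_l)_+\to0$. At a cluster point of $(\xi_l)$ all the $h^i(\cdot,a)$, $i\in J$, vanish. This contradicts (2.2).

By *Remark 1* there is a continuous $\rho(\theta)>|v(\theta)|^2/(2\eta(\theta))$ for which $w(\theta):=w(\theta,\rho(\theta))$ has at most $n+d$ nonzero components everywhere. Fix $\theta$ and omit it from the notation. Note that $\rho\, y_+^2\ge v_iy-v_i^2/(4\rho)$ for every real $y$. For $x\in B_r$, (2.1) and (2.3) now give

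$$\begin{aligned}
g^0(x)+\sum_iw_ig^i(x)&\ge h^0(x)+\sum_iw_ih^i(x)-\sigma\\
&\ge h^0(\xi)+\rho\sum_i(h^i(\xi)_+)^2-\sigma\\
&\ge\mu-\frac{|v|^2}{4\rho}-\sigma\\
&\ge m(v,\theta)-\sigma(1+3\|v\|_1)-\frac{|v|^2}{4\rho}\ >\ m(v,\theta)-\eta=\beta .\qquad\square
\end{aligned}$$

We return to the model, for which no Slater point is assumed. In the rest of this section, $f^\star$ is a real number and $T$ is a set such that

$$T\subset\mathsf F,\qquad\dim T\le d,\qquad f^{\rm o}(\theta)\ge f^\star\ \text{ for all }\theta\in T. \tag{2.4}$$

Fix an integer $k\ge1$. The following continuous functions depend on $k$, although the notation does not show it:

$$M(\theta)=1+|f^\star|+\max_{x\in B_k}\sum_{i=0}^q|f^i(x,\theta)|,\qquad\kappa=\frac1{5kM},\qquad\varepsilon=\kappa^{q+2}.$$

**Lemma 2.** *Assume (2.4). There are continuous functions $\rho\ge1/\varepsilon$ and $w:T\to\mathbb R^q_+$, with $\operatorname{card}\operatorname{supp}w\le n+d$ on $T$, such that*

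$$H(\theta):=\min_{x\in B_k}\Big[f(x,\theta)+\max_{i\in P}\big(\rho(\theta)f^i(x,\theta)-1\big)_+\Big]>f^\star-\varepsilon(\theta) \tag{2.5}$$

*and*

$$\mathsf L(x,w(\theta);\theta)-\frac{\|w(\theta)\|_1}{\rho(\theta)}>H(\theta)-\frac{\varepsilon(\theta)}{\rho(\theta)} \tag{2.6}$$

*for all $\theta\in T$ and $x\in B_k$.*

**Proof.** First regard $\rho>0$ as an independent variable. The minimum in (2.5) is continuous in $(\theta,\rho)$ and nondecreasing in $\rho$. Suppose that at some $\theta$ it never exceeds $f^\star-\varepsilon(\theta)$. As $\rho\to\infty$, the minimizers then cluster at a feasible point whose objective value is at most $f^\star-\varepsilon(\theta)$, contrary to (2.4). So *Remark 1* gives a continuous $\rho\ge1/\varepsilon$ satisfying (2.5).

Next,

$$f+\max_{i\in P}(\rho f^i-1)_+=\max_{u\ge0,\ \|u\|_1\le\rho}\Big[\mathsf L(x,u;\theta)-\frac{\|u\|_1}\rho\Big]. \tag{2.7}$$

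By the minimax theorem, this maximum can be interchanged with the minimum over $B_k$. Thus *Lemma 1* applies with $r=k$, $g^0=f$, $g^i=f^i-1/\rho$ and $\beta=H-\varepsilon/\rho$. Every point of $\mathrm F(\theta)$ is a Slater point for these $g^i$. □

To obtain exact inequalities we need multipliers whose nonzero components are large compared with the error.

**Definition 1.** *Let $w$ be as in Lemma 2. A pair $(\omega,t)$, with $\omega\in\mathbb R^q_+$ and $t>0$, is a $k$-rounding at $\theta\in T$ if*

$$\operatorname{supp}\omega\subset\operatorname{supp}w(\theta),\qquad\omega_i\ge t\ \text{ for }i\in\operatorname{supp}\omega,$$

$$t<\frac1{2M(\theta)},\qquad\varepsilon(\theta)<\frac t{4k},\qquad M(\theta)\|\omega-w(\theta)\|_\infty<\frac t{4k}.$$

By (2.5) and (2.6), $\mathsf L(x,w(\theta);\theta)>f^\star-2\varepsilon(\theta)$ on $B_k$. Therefore every $k$-rounding at $\theta$ satisfies

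$$|\mathsf L(x,\omega;\theta)-\mathsf L(x,w(\theta);\theta)|<\frac t{4k},\qquad\mathsf L(x,\omega;\theta)>f^\star-\frac tk,\qquad x\in B_k. \tag{2.8}$$

**Lemma 3.** *Assume (2.4). There are pairs $(\omega^j,t_j)$ and a locally finite $C^\infty$ partition of unity $(\lambda_j)$ on an open set containing $T$ such that $(\omega^j,t_j)$ is a $k$-rounding at every $\theta\in T$ with $\lambda_j(\theta)>0$.*

**Proof.** Take $a\in T$ and write $\kappa=\kappa(a)$. One of the $q+1$ disjoint intervals $(\kappa^{l+1},\kappa^l)$, $l=1,\dots,q+1$, contains no component of $w(a)$. For this $l$ put $t=\kappa^l$. Let $\omega_i=w_i(a)$ if $w_i(a)\ge t$, and let $\omega_i=0$ otherwise. Then

$$t\le\kappa,\qquad\varepsilon(a)\le\kappa t,\qquad\|\omega-w(a)\|_\infty\le\kappa t.$$

So $(\omega,t)$ is a $k$-rounding at $a$. By continuity the same pair is a $k$-rounding at all points of $U_a\cap T$, for some open $U_a\subset\mathbb R^p$ containing $a$. Take a smooth partition of unity subordinate to the sets $U_a$. □

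## 3. Optimality

Let $\theta^\star\in S\subset\mathsf F$. The parameter $\theta^\star$ is *locally optimal relative to $S$* if $f^{\rm o}(\theta^\star)\le f^{\rm o}(\theta)$ on $N\cap S$ for some neighborhood $N$ of $\theta^\star$.

If (P,θ) has an optimal solution, let $\mathcal L(\theta)$ be its set of Lagrange multipliers. These are the vectors $u\ge0$ with $\mathsf L(x,u;\theta)\ge f^{\rm o}(\theta)$ for all $x\in\mathbb R^n$. Following [13], the model is a *Lagrange model* on $S$ if at every $\theta\in S$ an optimal solution exists and $\mathcal L(\theta)\ne\emptyset$.

We also use the exponential Lagrangian

$$\mathsf E(x,u;\theta)=f(x,\theta)+\sum_{i\in P}u_i\big(e^{f^i(x,\theta)}-1\big).$$

It is the classical Lagrangian of the same model with the constraints written as $e^{f^i}-1\le0$.

**Theorem 1.** *(Characterization of Local Optimality for General Convex Models and General Perturbations.) Consider the convex model (P,θ), any set $S\subset\mathsf F$ and any $\theta^\star\in S$. Let $x^\star$ be an optimal solution of (P,$\theta^\star$). The following statements are equivalent.*

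*(a) The parameter $\theta^\star$ is locally optimal relative to $S$.*

*(b) There are a neighborhood $N$ of $\theta^\star$ and smooth functions $u^k:N\cap S\to\mathbb R^q_+$, $k\ge1$, such that*

$$\mathsf L(x^\star,u;\theta^\star)\le\mathsf L(x^\star,u^k(\theta^\star);\theta^\star)\le\mathsf L(x,u^k(\theta);\theta)+\frac1k \tag{USP}$$

*for all $k\ge1$, $u\in\mathbb R^q_+$, $\theta\in N\cap S$ and $x\in B_k$.*

*(c) There are a neighborhood $N$ of $\theta^\star$ and smooth functions $u^k:N\cap S\to\mathbb R^q_+$, $k\ge1$, such that for every $x\in\mathbb R^n$ and $\theta\in N\cap S$ there is an index $k_0(x,\theta)$ with*

$$\mathsf E(x^\star,u;\theta^\star)\le\mathsf E(x^\star,u^k(\theta^\star);\theta^\star)\le\mathsf E(x,u^k(\theta);\theta) \tag{ESP}$$

*for all $k\ge k_0(x,\theta)$ and $u\in\mathbb R^q_+$.*

*If they hold, one sequence can be chosen that satisfies (b), (c) and the following:*

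*(i) $\operatorname{card}\operatorname{supp}u^k(\theta)\le n+\dim S\le n+p$ for all $k$ and all $\theta\in N\cap S$.*

*(ii) At every $\theta\in N\cap S$ where an optimal solution exists and $\mathcal L(\theta)\neq\emptyset$, the sequence $(u^k(\theta))$ is bounded. Its cluster points are elements of $\mathcal L(\theta)$ of least $l_1$-norm.*

**Proof.** Put $f^\star=f(x^\star,\theta^\star)$. For $x\in\mathrm F(\theta)$ and nonnegative multipliers, neither Lagrangian exceeds $f(x,\theta)$. Taking $u=0$ in (USP) or (ESP) and letting $k\to\infty$, we get $f^\star\le f(x,\theta)$. So each of (b) and (c) implies (a).

Now assume (a). Then (2.4) holds with $d=\dim S$ and $T=N\cap S$ for some neighborhood $N$. For each $k$, use *Lemma 3* to define

$$u^k(\theta)=\sum_j\lambda_j(\theta)\,\omega^j. \tag{3.1}$$

This function is smooth and nonnegative. Since $\operatorname{supp}u^k(\theta)\subset\operatorname{supp}w(\theta)$, it satisfies (i). By (2.8),

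$$\mathsf L(x,u^k(\theta);\theta)>f^\star-\frac1k,\qquad x\in B_k,\ \theta\in T. \tag{3.2}$$

*Proof of (b).* Let $k\ge|x^\star|$ be so large that $|f^i(x^\star,\theta^\star)|>1/k$ for every constraint inactive at $(x^\star,\theta^\star)$. If a $k$-rounding $(\omega,t)$ at $\theta^\star$ had $\omega_i>0$ for such a constraint, then

$$\mathsf L(x^\star,\omega;\theta^\star)\le f^\star-t|f^i(x^\star,\theta^\star)|<f^\star-t/k,$$

contrary to (2.8). Hence $u_i^k(\theta^\star)f^i(x^\star,\theta^\star)=0$ for all $i\in P$. The middle terms of (USP) and (ESP) are then equal to $f^\star$, and both left-hand inequalities follow from the feasibility of $x^\star$. Together with (3.2), this proves (USP) for large $k$. After finitely many terms are deleted and the sequence is renumbered, (USP) holds for all $k$. This renumbering affects none of the other assertions, so we keep the original numbering below.

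*Proof of (c).* Fix $x$ and $\theta\in T$. Put $y_i=f^i(x,\theta)$ and $\psi(s)=e^s-1-s$, so that $\psi(s)>0$ for $s\ne0$. Let $k\ge|x|$ be so large that $1/k$ is smaller than every nonzero number among

$$|f(x,\theta)-f^\star|,\ \psi(y_1),\dots,\psi(y_q).$$

Let $(\omega,t)$ be any $k$-rounding at $\theta$. If $\omega_iy_i\ne0$ for some $i\in P$, then (2.8) gives

$$\mathsf E(x,\omega;\theta)=\mathsf L(x,\omega;\theta)+\sum_{l\in P}\omega_l\psi(y_l)>f^\star-\frac tk+t\psi(y_i)>f^\star.$$

Otherwise $\mathsf E(x,\omega;\theta)=\mathsf L(x,\omega;\theta)=f(x,\theta)$. This number exceeds $f^\star-1/k$ by (2.8), so it is at least $f^\star$ by the choice of $k$. In both cases $\mathsf E(x,\omega;\theta)\ge f^\star$. Averaging as in (3.1) gives the right-hand inequality of (ESP).

*Proof of (ii).* Let $x^\circ$ be an optimal solution at $\theta$, let $u^\circ\in\mathcal L(\theta)$, and let $k\ge\max\{|x^\circ|,\|u^\circ\|_1\}$. Since $\rho\ge k$, (2.7) gives $H\ge f^{\rm o}(\theta)-\|u^\circ\|_1/\rho$. By (2.6),

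$$\mathsf L(x,w;\theta)>f^{\rm o}(\theta)+\frac{\|w\|_1-\|u^\circ\|_1-\varepsilon}{\rho},\qquad x\in B_k. \tag{3.3}$$

At $x=x^\circ$ the left side is at most $f^{\rm o}(\theta)$. Hence $\|w\|_1<\|u^\circ\|_1+\varepsilon$. As $k\to\infty$ we have $\varepsilon\to0$, $\rho\to\infty$ and $\|u^k(\theta)-w\|_\infty<1/k$. So $(u^k(\theta))$ is bounded, and each cluster point $\bar u$ satisfies $\|\bar u\|_1\le\|u^\circ\|_1$. Passing to the limit in (3.3) shows that $\bar u\in\mathcal L(\theta)$. □

**Remark 2.** *For a Lagrange model, pass to cluster points in (USP) using (ii). This gives multipliers $u^\circ(\theta)\in\mathcal L(\theta)$, $\theta\in N\cap S$, such that*

$$\mathsf L(x^\star,u;\theta^\star)\le\mathsf L(x^\star,u^\circ(\theta^\star);\theta^\star)\le\mathsf L(x,u^\circ(\theta);\theta)$$

*for all $x\in\mathbb R^n$ and $u\ge0$. This is the condition of [13, Theorem 5]. For other models a sequence is unavoidable. In the program $\min\{x:x^2\le0\}$, no single multiplier makes $\mathsf L$ or $\mathsf E$ nonnegative for all $x$.*

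**Remark 3.** *The proof never shrinks $N$. With $N=\mathbb R^p$, the theorem therefore characterizes global optimality relative to $S$.*

The first example is a model that is neither stable nor Lagrange.

**Example 1.** Consider

$$\min_{(x_1,x_2)}\ \theta x_1+x_2\quad\text{s.t.}\quad x_1^2-x_2\le0,\quad\theta^2x_2\le0$$

with $\theta^\star=0$ and $x^\star=0$. The set $\mathrm F(0)$ is the epigraph of a parabola, while $\mathrm F(\theta)=\{0\}$ for $\theta\ne0$. Setting $x_2=0$ in the Lagrangian shows that $\mathcal L(\theta)=\emptyset$ for $\theta\ne0$. For $u^k(\theta)=(1+k\theta^2,\,k)$ we find

$$\mathsf L(x,u^k(\theta);\theta)=\theta x_1+(1+k\theta^2)x_1^2\ge-\frac1{4k}.$$

So (USP) holds and $\theta^\star$ is optimal. The same expression is nonnegative when $\theta x_1=0$ or $k\ge1/|\theta x_1|$. Since $\mathsf E\ge\mathsf L$, (ESP) holds as well.

The next example shows that the bound (i) is sharp for (USP). This is so even for linear models with Slater points, and even if the $u^k$ are only required to be continuous.

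**Example 2.** Let $n,p\ge1$ and $S=\mathbb R^p$. Let $a_1,\dots,a_p$ be the unit coordinate vectors of $\mathbb R^p$, and put $a_0=-(a_1+\dots+a_p)$. Consider

$$\min_{(x)}\ \sum_{j=1}^nx_j-|\theta|^2\quad\text{s.t.}\quad a_i^{\rm T}\theta-x_1\le0\ \ (0\le i\le p),\qquad -x_j\le0\ \ (2\le j\le n).$$

Here $f^{\rm o}(\theta)=\max_ia_i^{\rm T}\theta-|\theta|^2$ has a strict local minimum, equal to $0$, at $\theta^\star=0$. Each individual program has a Lagrange multiplier with $n$ nonzero components.

Suppose that continuous functions $u^k$ satisfy (USP) for $|\theta|\le r$, where $r>0$. Fix $k>\max\{1,r^{-2}\}$ and write $u^k=(\alpha_0,\dots,\alpha_p,\beta_2,\dots,\beta_n)$. With $z(\theta)=\sum_i\alpha_i(\theta)a_i$, we have

$$\Big(1-\sum_i\alpha_i\Big)x_1+\sum_{j\ge2}(1-\beta_j)x_j+z(\theta)^{\rm T}\theta-|\theta|^2\ge-\frac1k,\qquad x\in B_k. \tag{3.4}$$

Taking $x=0$ gives $z(\theta)^{\rm T}\theta>0$ for $|\theta|=r$. By Brouwer's theorem, $z(\bar\theta)=0$ for some $|\bar\theta|<r$. This means that $\alpha_0(\bar\theta)=\dots=\alpha_p(\bar\theta)$. At $\bar\theta$, (3.4) also gives $|1-\sum_i\alpha_i|\le k^{-2}$ and $|1-\beta_j|\le k^{-2}$. So all $n+p$ components of $u^k(\bar\theta)$ are positive.

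## 4. Optimality in faithfully convex models

We now determine a class of models for which $\mathsf E$ can be replaced by $\mathsf L$ in (ESP). A convex function $g:\mathbb R^n\to\mathbb R$ is *faithfully convex* if

$$g(x)=\varphi(Rx+c)+\ell^{\rm T}x+\alpha$$

for some strictly convex $\varphi$, matrix $R$, vectors $c,\ell$ and scalar $\alpha$. Linear functions, strictly convex functions and real-analytic convex functions are of this kind; see [1, 5]. When $g=f^i(\cdot,\theta)$, we assume nothing about how this representation depends on $\theta$. The next lemma supplies the continuity that is needed.

**Lemma 4.** *For $i=0,\dots,q$ there are positive semidefinite matrices $A_i(\theta)$ and vectors $b_i(\theta)$, continuous in $\theta$, with the following property. If $f^i(\cdot,\theta)$ is faithfully convex, then*

$$f^i(x+e,\theta)=f^i(x,\theta)+b_i(\theta)^{\rm T}e\quad\text{for all }x\in\mathbb R^n,\ e\in\operatorname{Null}A_i(\theta),$$

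*and $f^i(\cdot,\theta)$ is strictly convex on every line whose direction is not in $\operatorname{Null}A_i(\theta)$.*

**Proof.** Take a $C^\infty$ function $\chi\ge0$ on $\mathbb R^n$ with compact support and integral $1$. Put

$$A_i(\theta)=\int f^i(x,\theta)\nabla^2\chi(x)\,dx,\qquad b_i(\theta)=-\int f^i(x,\theta)\nabla\chi(x)\,dx.$$

Both are continuous in $\theta$. For a convex function $g$ of one variable and a test function $\zeta\ge0$, integration by parts gives $\int g\zeta''=\int\zeta\,dg'\ge0$, where $g'$ is the right derivative. This number is zero if $g$ is affine. It is positive if $g$ is strictly convex and $\zeta\not\equiv0$. Applying this on the lines parallel to $e$, and using Fubini's theorem, we get $e^{\rm T}A_ie\ge0$.

Now let $f^i(\cdot,\theta)$ have the representation above. If $Re=0$, it is affine in the direction $e$ with slope $\ell^{\rm T}e$. Then $e^{\rm T}A_ie=0$ and $b_i^{\rm T}e=\ell^{\rm T}e$. If $Re\ne0$, it is strictly convex on all lines parallel to $e$, and $e^{\rm T}A_ie>0$. Thus $\operatorname{Null}A_i=\operatorname{Null}R$, and both assertions follow. □

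**Theorem 2.** *(Exact Characterization with the Classical Lagrangian.) Let $S$, $\theta^\star$ and $x^\star$ be as in Theorem 1. Assume that at every $\theta\in S$ either all of $f^0(\cdot,\theta),\dots,f^q(\cdot,\theta)$ are faithfully convex, or $f(\cdot,\theta)$ is strictly convex. Then $\theta^\star$ is locally optimal relative to $S$ if and only if there are a neighborhood $N$ of $\theta^\star$ and continuous functions $u^k:N\cap S\to\mathbb R^q_+$ with the following property. For every $x\in\mathbb R^n$ and $\theta\in N\cap S$ there is an index $k_0(x,\theta)$ such that*

$$\mathsf L(x^\star,u;\theta^\star)\le\mathsf L(x^\star,u^k(\theta^\star);\theta^\star)\le\mathsf L(x,u^k(\theta);\theta) \tag{CSP}$$

*for all $k\ge k_0(x,\theta)$ and $u\in\mathbb R^q_+$. The sequence can be chosen to satisfy (USP), (i) and (ii) as well.*

**Proof.** Sufficiency follows as in *Theorem 1*. For necessity we keep the notation of that proof and make a small correction to each rounding.

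*Step 1: The correction.* For $J\subset P$ put

$$A_J=A_0+\sum_{i\in J}A_i,\qquad V_J=\operatorname{Null}A_J=\bigcap_{i\in J\cup\{0\}}\operatorname{Null}A_i.$$

If $f(\cdot,\theta)$ is strictly convex, then $V_J=\{0\}$. So under either hypothesis *Lemma 4* gives

$$f^i(x+e,\theta)=f^i(x,\theta)+b_i^{\rm T}e,\qquad e\in V_J,\ i\in J\cup\{0\}. \tag{4.1}$$

Moreover, for each direction outside $V_J$, one of these functions is strictly convex on all lines with that direction.

Let $\Pi_J$ be the orthogonal projector onto $V_J$. Let $D_J$ be the $n\times q$ matrix whose $i$-th column is $b_i$ for $i\in J$ and zero otherwise. Put

$$\Gamma_J=\Pi_JD_J,\qquad Q_J=\Gamma_J^\dagger\Pi_J,$$

where $\dagger$ denotes the Moore–Penrose inverse. The rows of $Q_J$ with indices outside $J$ are zero.

The Moore–Penrose inverse is continuous on matrices of constant rank, and

$$\operatorname{rank}[A_J,D_J]=\operatorname{rank}A_J+\operatorname{rank}\Gamma_J.$$

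Hence $Q_J$ is continuous on each of the finitely many parts of $T$ on which the continuous matrices $A_J$ and $[A_J,D_J]$ have prescribed ranks. Each part is locally closed, so it is the union of an increasing sequence of closed subsets of $T$. The union of the $k$-th closed subsets of all the parts is closed, and $Q_J$ is continuous on it. Tietze's extension theorem now gives continuous matrices $Q_J^k$ on $T$, with zero rows outside $J$, such that for each $\theta\in T$

$$Q_J^k(\theta)=Q_J(\theta)\quad\text{for all large }k.$$

For a $k$-rounding $(\omega,t)$ with support $J$, define

$$\tilde\omega(\theta)=\omega-\big[\,Q_J^k(\theta)\big(b_0(\theta)+D_J(\theta)\omega\big)\big]_{t/k}.$$

Here $[\,\cdot\,]_s$ projects each component onto the interval $[-s,s]$. The function $\tilde\omega$ is continuous and nonnegative, and its components outside $J$ vanish. Replace (3.1) by

$$u^k(\theta)=\sum_j\lambda_j(\theta)\,\tilde\omega^j(\theta).$$

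Wherever $(\omega,t)$ is a $k$-rounding, we have $\|\tilde\omega-w\|_\infty<1/k$. Also, by (2.8),

$$\mathsf L(x,\tilde\omega;\theta)>f^\star-(1+M)\frac tk>f^\star-\frac1k,\qquad x\in B_k.$$

Supports have not increased. So the earlier proofs of (USP), (i) and (ii) apply to the new sequence, with the same final renumbering. In particular, for large $k$ the middle term of (CSP) is $f^\star$ and the left-hand inequality holds.

Fix $x$ and $\theta\in T$, and omit $\theta$ from the notation. Suppose that the right-hand inequality fails for infinitely many $k$. For each such $k$, some $k$-rounding $(\omega,t)$ at $\theta$ satisfies

$$\mathsf L(x,\tilde\omega)<f^\star. \tag{4.2}$$

Pass to a subsequence on which $J=\operatorname{supp}\omega$ is constant and $k\ge2|x|$. The constants in $O(\cdot)$ below may depend on $x$, $\theta$ and $J$, but not on $k$. Since $\|\tilde\omega-\omega\|_\infty\le t/k$ and $x$ is fixed,

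$$\mathsf L(x,\omega)\le f^\star+O(t/k). \tag{4.3}$$

*Step 2: For large $k$, the function $\mathsf L(\cdot,\tilde\omega)$ is constant on $x+V_J$.* For $e\in V_J$ with $|e|\le k/2$, (2.8) and (4.1) give

$$f^\star-t/k<\mathsf L(x+e,\omega)=\mathsf L(x,\omega)+(b_0+D_J\omega)^{\rm T}e.$$

Minimizing over these $e$ and using (4.3), we obtain

$$|\Pi_Jb_0+\Gamma_J\omega|=O(t/k^2).$$

The right side tends to zero, so $\Pi_Jb_0$ belongs to the range of $\Gamma_J$. Also $|Q_J(b_0+D_J\omega)|=O(t/k^2)$. Thus, for large $k$, we have $Q^k_J=Q_J$ and the projection $[\,\cdot\,]_{t/k}$ changes nothing. Consequently

$$\Pi_J(b_0+D_J\tilde\omega)=(I-\Gamma_J\Gamma_J^\dagger)(\Pi_Jb_0+\Gamma_J\omega)=0.$$

By (4.1), this proves the assertion.

*Step 3: A nearly feasible comparison point.* Let $y^k\in B_k$ attain the minimum in (2.5). By (2.6), (2.8) and (4.3),

$$H+\|w\|_1/\rho\le f^\star+O(t/k).$$

Since $H>f^\star-\varepsilon$, it follows that $\|w\|_1\le\rho$ for large $k$. Then (2.7) gives $\mathsf L(y^k,w)\le H+\|w\|_1/\rho$, and by (2.8)

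$$\mathsf L(y^k,\omega)\le f^\star+O(t/k). \tag{4.4}$$

Furthermore, $f(y^k)\le H$ and $\rho f^i(y^k)-1\le H-f(y^k)\le M+O(1/k)$ for $i\in P$. As $\rho\ge kM$, we conclude that

$$\limsup f(y^k)\le f^\star,\qquad\limsup f^i(y^k)\le0,\quad i\in P. \tag{4.5}$$

*Step 4: The distance from $y^k$ to $x+V_J$ tends to zero.* Put

$$\Delta(z)=\sum_{i\in J\cup\{0\}}\Big[\tfrac12f^i(x)+\tfrac12f^i(x+z)-f^i\big(x+\tfrac12z\big)\Big].$$

Each summand is continuous and nonnegative. It is nondecreasing along rays from the origin, because the right derivative of a convex function of one variable is nondecreasing. By Step 1, $\Delta$ is invariant under translations by $V_J$ and positive outside $V_J$.

Since $t<1$ and $\omega_i\ge t$ for $i\in J$, the estimates (2.8), (4.3) and (4.4) give

$$t\,\Delta(y^k-x)\le\tfrac12\mathsf L(x,\omega)+\tfrac12\mathsf L(y^k,\omega)-\mathsf L\big(\tfrac12(x+y^k),\omega\big)\le O(t/k).$$

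Write $y^k-x=e^k+z^k$ with $e^k\in V_J$ and $z^k\in V_J^\perp$. Then $\Delta(z^k)\to0$. If $V_J^\perp\ne\{0\}$, the function $\Delta$ has a positive minimum on each sphere about the origin in $V_J^\perp$. Monotonicity along rays therefore gives $z^k\to0$.

*Step 5: The contradiction.* By (4.1), for $i\in J\cup\{0\}$,

$$f^i(y^k)-f^i(x+e^k)=f^i(x+z^k)-f^i(x)\to0.$$

In view of (4.5), the system

$$f(x+e)\le f^\star,\qquad f^i(x+e)\le0\ \ (i\in J),\qquad e\in V_J$$

can be satisfied to any accuracy. By (4.1) it is a finite system of linear inequalities in $e$. The right-hand sides for which such a system is solvable form a polyhedron, which is closed. So the system has a solution $e$.

Put $\bar x=x+e$. For $k\ge|\bar x|$, (2.8) gives

$$t\Big[f^\star-f(\bar x)+\sum_{i\in J}|f^i(\bar x)|\Big]\le f^\star-\mathsf L(\bar x,\omega)<\frac tk.$$

The bracket is nonnegative and does not depend on $k$, so it is zero. Hence $\mathsf L(\bar x,\tilde\omega)=f^\star$. By Step 2, $\mathsf L(x,\tilde\omega)=f^\star$ for large $k$. This contradicts (4.2). □

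**Remark 4.** *In Theorem 2, "continuous" cannot be replaced by "smooth". Consider $\min\{c(\theta)x:-x\le0\}$, where $c:\mathbb R\to(0,\infty)$ is continuous and nowhere differentiable. Every parameter is optimal. At $x=\pm1$, (CSP) forces $u^k(\theta)=c(\theta)$ for large $k$. By Baire's theorem, some $u^k$ coincides with $c$ on an interval.*

The convexity hypothesis of *Theorem 2* cannot simply be omitted. In the following model the feasible set is a fixed point, and all the functions but one are linear.

**Example 3.** Let $K\subset[0,1]$ be the ternary Cantor set and let $\tau:K\to[0,1]$ be the Cantor function. It is continuous, onto and at most two-to-one. It takes equal values at the two endpoints of each gap of $K$. Put $\gamma(s)=(1,s,s^2)$, and define

$$Z(\theta)=\operatorname{conv}\{(\pm\gamma(s),\,|\tau(s)-\theta|):s\in K\}\subset\mathbb R^4,\qquad g(x,\theta)=\operatorname{dist}\big((x,0),Z(\theta)\big)$$

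for $x\in\mathbb R^3$ and $\theta\in\mathbb R$. The sets $Z(\theta)$ are compact and convex, and they are Lipschitz in $\theta$ for the Hausdorff distance. So $g$ is continuous, and it is convex in $x$. For $\theta\in[0,1]$, the zero set of $g(\cdot,\theta)$ is $\operatorname{conv}\{\pm\gamma(s):\tau(s)=\theta\}$.

On $S=[0,1]$ consider

$$\min_{(x)}\ x_3\quad\text{s.t.}\quad x_1\le0,\ \ -x_1\le0,\ \ x_2\le0,\ \ -x_2\le0,\ \ g(x,\theta)\le0.$$

A linear combination of at most two of the vectors $\gamma(s)$ is zero if its first two components are zero. Thus $\mathrm F(\theta)=\{0\}$ on $S$, and $\theta^\star=1/2$ is optimal with value $0$.

Suppose that continuous functions $u^k$ satisfy (CSP) as in *Theorem 2*, on an open neighborhood $N$ of $\theta^\star$. Put $\alpha_k=u_1^k-u_2^k$ and $\beta_k=u_3^k-u_4^k$. Take $s\in\tau^{-1}(N)$, $\theta=\tau(s)$ and $x=\pm\gamma(s)$. Then (CSP) gives

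$$s^2+\beta_k(\tau(s))\,s+\alpha_k(\tau(s))=0 \tag{4.6}$$

for all large $k$. By Baire's theorem, there are an index $k$ and an interval $I$ of the Cantor construction such that (4.6) holds throughout $K\cap I\subset\tau^{-1}(N)$.

The endpoints of any gap $(s,s')\subset I$ are then the two roots of the same monic quadratic polynomial. Hence $\beta_k(\tau(s))=-(s+s')$. Every point of $K\cap I$ is a limit of such gaps with lengths tending to zero. By continuity, $\beta_k(\tau(s))=-2s$ for all $s\in K\cap I$. Applied to the two endpoints of a gap, this gives $s=s'$, a contradiction.

## 5. Conclusions

*Theorem 1* answers the question raised in [13] in terms of sequences of multiplier functions. It applies to every convex model (P,θ) and every set $S$ of feasible perturbations, provided that the program at the tested parameter has an optimal solution. The functions can be taken smooth, with at most $n+\dim S$ nonzero components. This bound cannot in general be lowered in (USP).

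From an index depending on $(x,\theta)$ on, the saddle-point inequality is exact for the exponential Lagrangian. For the classical Lagrangian, exactness with continuous multiplier functions holds for faithfully convex models and for strictly convex objectives. It fails for general convex models. A description of all the models for which it holds is not given here.
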